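# A Short Proof of the Basic Theorem on Linear Stationary Second-Degree Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Young and Kincaid proved that the asymptotic convergence factor of a linear stationary second-degree method, measured over a real interval of positive length, is the largest root radius of an associated quadratic, whatever parameter is used in the first step. We derive their theorem in full from one identity and a comparison of polynomial degrees. Real, repeated and complex roots are treated together, and the recurrence is never solved.

## 1 Introduction

Let $Au=b$ be a real nonsingular linear system with solution $\bar u$, and let

$$u^{(n+1)}=Gu^{(n)}+k$$

be an iteration with fixed point $\bar u$. Suppose that the spectrum of $G$ lies in a real interval $[\alpha,\beta]$, where $\alpha<\beta<1$. Given real parameters $\omega$, $\omega^*$ and $\gamma\neq0$, put $\hat G=\gamma G+(1-\gamma)I$ and form the second-degree method

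$$\begin{cases}u^{(1)}=\omega^*(\hat Gu^{(0)}+\gamma k)+(1-\omega^*)u^{(0)},\\ u^{(n+1)}=\omega(\hat Gu^{(n)}+\gamma k)+(1-\omega)u^{(n-1)}.\end{cases}\tag{1}$$

Methods of this kind go back to Frankel [2] (see also Golub and Varga [3]). In optimization they appear as the heavy-ball method of Polyak [7].

The Basic Theorem of Young and Kincaid [8, Theorem 1] gives the asymptotic convergence factor of (1) over the interval, for every $\omega$ and $\omega^*$. Its main content is the lower bound. The usual companion-matrix argument does not supply this bound, since it concerns the worst *pair* of starting vectors, whereas in (1) the first vector determines the second. At an individual eigenvalue, the first step can remove the dominant mode entirely (see Section 5).

The proof in [8] takes three lemmas. It solves the recurrence, locates the maximum of the root radius by a quoted result, and examines four configurations of the roots there. One configuration needs a perturbation argument, and another needs a study of the sequence $\sin(n\theta-\alpha)$. Shorter arguments are known for particular first steps. For $\omega^*=1$, in the usual parameter range, one can use the asymptotics of Chebyshev polynomials (see, for instance, Paquette et al. [5]). For $\omega^*=\omega$, Hernanz [4, proof of Corollary 2] examines the coefficient of the dominant root, with a separate case for a double root, and bounds the factor below by the smaller of $1$ and the root radius.

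We give a proof for all $\omega$ and $\omega^*$ that has no lemmas and no division into cases. Two of its ingredients are old. Identity (5) is the classical reduction of a second-order recurrence to first order, and (7) is a factored form of equation (23) of [8]. The simplification comes from using (5) on a whole subinterval without solving it, and then counting degrees in (7). Oscillation and double roots then need no attention, and the point where the root radius is largest need not be found.

## 2 Convergence Analysis

Write $\hat\mu=\gamma\mu+(1-\gamma)$, and let $[\hat\alpha,\hat\beta]$ be the image of $[\alpha,\beta]$ under this map. Subtracting $\bar u$ in (1) gives

$$u^{(n)}-\bar u=Q_n(\hat G)(u^{(0)}-\bar u),$$

where

$$\begin{cases}Q_0(\hat\mu)=1,\\ Q_1(\hat\mu)=\omega^*\hat\mu+(1-\omega^*),\\ Q_{n+1}(\hat\mu)=\omega\hat\mu\,Q_n(\hat\mu)+(1-\omega)Q_{n-1}(\hat\mu).\end{cases}\tag{2}$$

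Put

$$M_n=\max_{\hat\alpha\le\hat\mu\le\hat\beta}|Q_n(\hat\mu)|,\qquad L=\limsup_{n\to\infty}\sqrt[n]{M_n}.\tag{3}$$

The convergence factor $L$ is called the **virtual asymptotic average spectral radius** in [8]. It is to be compared with the roots of

$$\lambda^2-\omega\hat\mu\,\lambda+(\omega-1)=0.\tag{4}$$

The **root radius** $\rho(\omega,\hat\mu)$ is the larger of the moduli of these roots. By the quadratic formula, it is a continuous function of $\hat\mu$. We set

$$R=\max_{\hat\alpha\le\hat\mu\le\hat\beta}\rho(\omega,\hat\mu).$$

By continuity, $M_n$ and $R$ are also the suprema over the open interval.

## 3 Basic Theorem

The following is Theorem 1 of [8]. The hypothesis $\hat\beta<1$ made there is not needed.

**Theorem 1.** *Let $\hat\alpha<\hat\beta$, let $\omega$ and $\omega^*$ be any real numbers, and define $Q_n$ by (2). Then $L=R$; that is,*

$$\limsup_{n\to\infty}\sqrt[n]{\max_{\hat\alpha\le\hat\mu\le\hat\beta}|Q_n(\hat\mu)|}=\max_{\hat\alpha\le\hat\mu\le\hat\beta}\rho(\omega,\hat\mu).$$

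**Proof.** For each $\hat\mu$, label the roots of (4) so that $|\lambda_1|\ge|\lambda_2|$. Since $\lambda_1+\lambda_2=\omega\hat\mu$ and $\lambda_1\lambda_2=\omega-1$, the recurrence reads $Q_{n+1}-\lambda_2Q_n=\lambda_1(Q_n-\lambda_2Q_{n-1})$. Hence

$$Q_{n+1}-\lambda_2Q_n=\lambda_1^n\,(Q_1-\lambda_2),\qquad n\ge0.\tag{5}$$

Let $C$ be a bound for $|Q_1-\lambda_2|$ on $[\hat\alpha,\hat\beta]$, for example $M_1+R$. By (5), $M_{n+1}\le RM_n+CR^n$, so by induction

$$M_n\le R^n+nCR^{n-1},\qquad n\ge1.\tag{6}$$

Thus $L\le R$.

Suppose that $L<R$. By continuity of $\rho$, we have $|\lambda_1|>L$ on a subinterval $J$ of positive length. At each point of $J$, (3) gives $Q_n/\lambda_1^n\to0$. Dividing (5) by $\lambda_1^n$ and letting $n\to\infty$, we find that $\lambda_2=Q_1$, and so $\lambda_1=\omega\hat\mu-Q_1$. Therefore

$$Q_1\cdot(\omega\hat\mu-Q_1)=\omega-1\tag{7}$$

on $J$, and hence as an identity of polynomials in $\hat\mu$. Neither factor is the zero polynomial, because $Q_1(1)=1$ and $\lambda_1\ne0$ on $J$. Their product is constant, so both are constant, which means that $Q_1\equiv1$ and $\omega=0$. But then every $Q_n\equiv1$ and the roots of (4) are $\pm1$, so $L=R=1$. This contradiction proves the theorem. ∎

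**Remark.** The proof uses only that $Q_1$ is a polynomial with $Q_1(1)=1$, that $\rho$ is continuous, and that $J$ is infinite. It therefore also applies when $\omega$ is complex, $Q_1$ is any complex polynomial with $Q_1(1)=1$, and the interval is replaced by a nonempty compact subset of the complex plane without isolated points. One takes for $J$ the relatively open subset on which $\rho>L$.

## 4 Determination of the Optimum Parameters

By Theorem 1, the best parameters are those that minimize $R$. For completeness we recover their classical values, given in [8, Section 4]. The device of evaluating the characteristic polynomial at $\lambda=1$ is taken from Arjevani, Shalev-Shwartz and Shamir [1]. For a similar treatment of the case of equality, see Pasechnyuk-Vilensky and Takáč [6, Theorem 2.7].

**Corollary.** *Let $\alpha<\beta<1$, and put*

$$\kappa=\frac{1-\alpha}{1-\beta},\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

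*For all real $\omega$, $\omega^*$ and $\gamma\ne0$, we have $L\ge r$. Equality holds if and only if*

$$\gamma=\frac{2}{2-\alpha-\beta},\qquad\omega=1+r^2.\tag{8}$$

**Proof.** Since $L=R$ and $r<1$, it suffices for the inequality and the necessity of (8) to consider $R<1$. From (4),

$$(1-\lambda_1)(1-\lambda_2)=\omega(1-\hat\mu)=\omega\gamma(1-\mu).$$

Taking $\mu=\beta$ and $\mu=\alpha$, we obtain

$$(1-R)^2\le|\omega\gamma|(1-\beta),\qquad|\omega\gamma|(1-\alpha)\le(1+R)^2.\tag{9}$$

Hence $\sqrt\kappa\le(1+R)/(1-R)$, that is, $R\ge r$.

If $R=r$, both parts of (9) are equalities. Both roots then equal $r$ at $\mu=\beta$, and both equal $-r$ at $\mu=\alpha$. Their product gives $\omega=1+r^2$. Their sums give $\hat\alpha+\hat\beta=0$, which is the formula for $\gamma$.

Conversely, under (8) the interval for $\hat\mu$ is $[-\bar\sigma,\bar\sigma]$, where

$$\bar\sigma=\frac{\beta-\alpha}{2-\alpha-\beta}=\frac{\kappa-1}{\kappa+1}=\frac{2r}{1+r^2}.$$

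On this interval the discriminant $\omega^2\hat\mu^2-4r^2$ is nonpositive. The roots are therefore conjugate with product $r^2$, and $R=r$. ∎

In the notation of [8], we have $1+r^2=2/(1+\sqrt{1-\bar\sigma^2})=\hat\omega_b$, and the optimum factor is $\sqrt{\hat\omega_b-1}$.

## 5 Special Cases

We close with two examples, one for each half of the proof of Theorem 1.

**(i) A single point.** Let $\omega=6/5$, $\omega^*=6$ and $\hat\mu=7/8$. Then $\lambda_1=4/5$ and $\lambda_2=Q_1=1/4$, so (5) gives $Q_n(7/8)=4^{-n}$, although the root radius is $4/5$. Thus the hypothesis $\hat\alpha<\hat\beta$ cannot be dropped, and the lower bound is not a pointwise statement.

**(ii) The parameters (8) with $\omega^*=\omega$.** Here $Q_1=\lambda_1+\lambda_2-\lambda_1\lambda_2$, so $Q_1-\lambda_2=\lambda_1(1-\lambda_2)$, and we may take $C=r(1+r)$ in (6). At $\hat\mu=-\bar\sigma$ both roots equal $-r$, and (5) gives $Q_n=(-r)^n\{1+n(1+r)\}$. Thus (6) is attained for every $n\ge1$:

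$$M_n=r^n\{1+n(1+r)\}.$$

Formula (37) of [8] has $1-r$ in place of $1+r$. That expression is the value at $\hat\mu=\bar\sigma$, rather than the maximum. The correction does not affect the asymptotic factor.
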